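\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\DeclareMathOperator{\trdeg}{trdeg}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\uu}{u^{(\infty)}}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof that rational ODE models have\\ locally input-output identifiable reparametrizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The input-output behavior of an ODE model often fails to determine its parameters. Meshkat, Ovchinnikov, and Scanlon showed that every rational ODE model can be algorithmically replaced by a locally input-output identifiable model with the same input-output equations. We give a simpler proof. We fix the field generated by the inputs, the outputs, and the identifiable functions, and send a transcendence basis over this field to integers. This one substitution yields both the new parameters and the new states, and a count of transcendence degrees shows that they form an ODE model. The new states are algebraic functions of the old states and parameters, with no assumption on the dimension of the model. The global part of the theorem says that a globally input-output identifiable reparametrization with prescribed monomial support can be found if one exists. We prove it by a search, which does not decide existence.
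\end{abstract}

\section{Introduction}

A parameter of a rational ODE model
\begin{equation}\label{eq:model}
\begin{cases}
x'=f(x,\alpha,u),\\
y=g(x,\alpha,u)
\end{cases}
\end{equation}
with states $x$, parameters $\alpha$, inputs $u$, and outputs $y$ can be estimated only if it leaves a trace in the relations between $u$ and $y$. These relations are described by the input-output (IO) equations. A parameter is globally IO-identifiable if the coefficients of the IO-equations determine it, and locally IO-identifiable if they leave finitely many possibilities. When some parameters are neither, one would like an equivalent model without this defect.

Meshkat, Ovchinnikov, and Scanlon \cite[Theorem~1]{MOS} proved that a locally IO-identifiable reparametrization can always be computed. Their theorem makes two further assertions. First, the new states are algebraic functions of $x$ and $\alpha$ if the orders of the IO-equations in $y$ add up to the number of states. Second, if there is a globally IO-identifiable reparametrization whose Lie derivatives use only monomials occurring in the original Lie derivatives, then it can be found. Their proof parametrizes the variety of the IO-equations, restricts the parametrization to a generic linear subspace, and replaces its coefficients by unknowns. It solves for these unknowns subject to the nonvanishing of a Jacobian, builds an ODE system from the solution, and obtains the change of states by the method of \cite{OPPS}.

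In this paper, we prove the whole theorem by elementary field theory. Instead of building a second model and then comparing it with the first, we construct the new parameters and states directly as algebraic functions of the old variables, by a substitution that fixes $u$, $y$, and their derivatives. The IO-equations are preserved because the new model has the very same outputs. The change of states is part of the construction, and no Jacobian condition has to be arranged. The local statement then rests on the extension of homomorphisms to integral ring extensions and on a count of transcendence degrees. The argument also removes the hypothesis on the orders, and it produces a model in which no derivatives of the inputs occur.

Several ingredients have precedents. Ovchinnikov, Pillay, Pogudin, and Scanlon \cite{OPPS} obtain local identifiability by specializing parameters, subject to equations and a nondegeneracy condition. They keep the form of the model, which we do not, and obtain a change of states under an observability assumption. The connection between rational parametrizations and ODE realizations is due to Forsman \cite{Forsman}. Pavlov and Pogudin \cite[Theorem~3.2]{PP} set surplus states to integers, keeping a Jacobian minor nonzero, to get realizations of minimal dimension for one input and one output. Results that separate inputs from states appear in \cite[Lemma~3.3]{PP}, \cite[Proposition~2.24]{FPS}, and \cite[Proposition~4.7 and Lemma~4.9]{DPR}. The stability property in our Step~4 is closest to those in \cite{DPR}; we derive it from a standard commutator identity. For another approach to global identifiability, see \cite{FOS}. Our proof uses none of the results in this paragraph.

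Section~\ref{sec:problem} states the problem, and Section~\ref{sec:defs} collects definitions and standard facts. The theorem and its proof are in Section~\ref{sec:main}. Section~\ref{sec:examples} works through three examples.

\section{Problem statement}\label{sec:problem}

In \eqref{eq:model}, let $x=(x_1,\ldots,x_n)$, and let $f$ and $g$ be tuples of rational functions over $\Q$. Write $\uu$ for the inputs together with all their derivatives, and put
\[
K=\Q(\alpha),\qquad L=K(x,\uu).
\]
The \emph{field of the model} is the rational function field $L$ with the derivation $D$, also written $'$, given by $D\alpha=0$, $Dx=f$, and $Du^{(i)}=u^{(i+1)}$. We identify $y$ with the tuple $g$ in $L$. Fix algebraic closures $\overline K\subset\overline L$. Every derivation of $L$ extends uniquely to $\overline L$.

Following \cite[Section~II]{MOS}, a \emph{reparametrization} of \eqref{eq:model} consists of a field $C\subset\overline K$ generated by finitely many new parameters, a tuple $w$ in $\overline L$, and tuples $F$, $G$ of rational functions over $C$ such that
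\begin{itemize}
\item in $\overline L$ we have
\begin{equation}\label{eq:new}
\begin{cases}
w'=F(w,u,u',\ldots),\\
y=G(w,u,u',\ldots);
\end{cases}
\end{equation}
\item regarded as a model over $C$ in new state variables, \eqref{eq:new} has the same IO-equations as \eqref{eq:model}.
\end{itemize}
The problem is to compute a reparametrization whose parameters are all locally IO-identifiable.

\section{Definitions and notation}\label{sec:defs}

Let $q\in\Q[x,\alpha,u]$ be a common denominator of $f$ and $g$. The \emph{Lie derivatives} of the outputs are
\[
y^{(i)}=h_i(x,\alpha,\uu),\qquad\text{with entries in }\Q[x,\alpha,u,\ldots,u^{(i)},1/q].
\]
For a subfield $C\subset\overline K$, let $I_C$ be the ideal of differential polynomials over $C$ that vanish at $(y,u)$. Thus $I_K$ is the usual ideal obtained by eliminating $x$ from \eqref{eq:model}; cf.\ \cite[Lemma~3.2]{HOPY}.

\begin{definition}[IO-identifiability]
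Let $k$ be the field of definition of $I_K$, that is, the smallest subfield of $K$ with $I_K=K I_k$. Elements of $k$ are \emph{globally IO-identifiable}. Elements algebraic over $k$ are \emph{locally IO-identifiable}.
\end{definition}

\begin{definition}[IO-equations]
For a fixed ranking, the \emph{IO-equations} are the monic characteristic presentation of $I_K$. This is a canonically normalized characteristic set, and it determines $I_K$; see \cite{OPT}.
\end{definition}

The same definitions apply to a model \eqref{eq:new}, with $C$ in place of $K$. The IO-equations can be computed by differential elimination \cite{BLOP}, and their coefficients $\beta$ generate $k$ \cite[Corollary~1]{OPT}. Put
\[
E=k(\uu,y,y',y'',\ldots)\subset L.
\]
We use four standard facts.

\begin{enumerate}
\item[(F1)] \emph{The fields $E$ and $\overline K$ are linearly disjoint over $k$. For $k\subset C\subset\overline K$, the ideal $I_C$ has the same IO-equations and field of definition as $I_K$.}

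Indeed, $I_K=KI_k$ says that $E$ and $K$ are linearly disjoint over $k$. Also, $L$ and $\overline K$ are linearly disjoint over $K$, because $L/K$ is purely transcendental. This gives the first assertion, and hence $I_C=CI_k$. Expanding coefficients in a basis of $C$ over $k$ shows that passing from $I_k$ to $CI_k$ preserves characteristic presentations and the field of definition.

\item[(F2)] Let $\delta$ be a derivation of $\overline L$, and let $a$ be algebraic over a subfield $N$, with monic minimal polynomial $P(T)$. If $P^\delta$ is obtained by applying $\delta$ to the coefficients of $P$, then
\begin{equation}\label{eq:implicit}
\delta a=-P^\delta(a)\Big/\frac{\partial P}{\partial T}(a).
\end{equation}
\emph{Suppose that $\delta N\subset N$. Then every algebraic extension of $N$ in $\overline L$ is stable under $\delta$. Moreover, $\delta a=0$ implies $P^\delta=0$}, because $\deg P^\delta<\deg P$.

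\item[(F3)] \emph{If a ring $B$ is integral over a subring $A$, then every homomorphism from $A$ to an algebraically closed field extends to $B$} \cite[Chapter~VII, Proposition~3.1]{Lang}.

\item[(F4)] \emph{In an explicitly given finitely generated extension of $\Q$, one can decide whether an element is algebraic over a subfield with given generators. If it is, one can compute its minimal polynomial in terms of these generators} \cite{Sweedler}. In degree one, this expresses the element in the generators. \emph{Polynomials over such fields can be factored} \cite[Chapter~19]{FJ}. So one can enumerate the elements of $\overline L$, compute with them, and differentiate them by \eqref{eq:implicit}.
\end{enumerate}

\section{Main algorithm}\label{sec:main}

The algorithm has three \textbf{steps}.
\begin{enumerate}
\item Among the parameters and states, choose a transcendence basis $s$ of $L$ over $E$, taking parameters first.
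\item Substitute integers for $s$ in the minimal polynomials of the parameters and states. Choose roots of the resulting polynomials that reproduce $y,\ldots,y^{(n)}$.
\item Take these roots as the new parameters and states, and differentiate the new states.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every rational model \eqref{eq:model}, this algorithm computes a locally IO-identifiable reparametrization. Furthermore,
\begin{itemize}
\item[(a)] its states are algebraic functions of $x$ and $\alpha$, and its right-hand sides $F$ and $G$ do not involve $u',u'',\ldots$;
\item[(b)] a separate search lists all globally IO-identifiable reparametrizations of \eqref{eq:model}. In particular, if there is one whose Lie derivatives have monomial support contained in that of the Lie derivatives of \eqref{eq:model}, then such a reparametrization is found in finite time.
\end{itemize}
\end{theorem}

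\begin{proof}
We justify the three steps and then prove (a) and (b).
\begin{enumerate}
\item \textbf{A transcendence basis.}
Choose a transcendence basis $t\subset\alpha$ of $K$ over $k$. By (F1), $t$ is algebraically independent over $E$. Since $L$ is algebraic over $E(t,x)$, we may renumber the states so that
\[
s=(t,x_{d+1},\ldots,x_n)
\]
is a transcendence basis of $L$ over $E$, for some $0\le d\le n$. As $L$ has transcendence degree $|t|+n$ over $k(\uu)$, we get
\begin{equation}\label{eq:trdeg}
\trdeg E/k(\uu)=d.
\end{equation}
So, for each output $\eta$, some $\eta^{(r)}$ with $r\le n$ is algebraic over $k(\uu,\eta,\ldots,\eta^{(r-1)})$. By \eqref{eq:implicit}, the field $k(\uu,\eta,\ldots,\eta^{(r)})$ contains $\eta^{(r+1)}$ and is therefore stable under $D$. Hence
\begin{equation}\label{eq:gens}
E=k(\uu,y,\ldots,y^{(n)}).
\end{equation}
The derivatives $u^{(i)}$ with $i>n$ are indeterminates that occur in none of the other generators. They can be ignored in testing algebraic dependence and in finding the minimal polynomials below, so (F4) applies.

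\item \textbf{Substituting integers.}
Take the monic minimal polynomial of each $\alpha_j$ over $k(t)$, and those of each $x_j$ and of $1/q$ over $E(s)$. Write their coefficients as fractions of elements of $k[t]$ and $E[s]$, respectively. Let $p\in E[s]$ be the product of all the denominators, and choose a tuple of integers $c$ with $p(c)\ne0$. Substituting $c$ for $s$, with $E$ held fixed, gives monic polynomials over $E$, which we call \emph{specialized}. Those of the $\alpha_j$ have coefficients in $k$.

We claim that there are roots $\gamma_j$ and $\xi_j$ of the specialized polynomials of $\alpha_j$ and $x_j$ such that
\begin{equation}\label{eq:match}
q(\xi,\gamma,u)\neq0,\qquad h_i(\xi,\gamma,\uu)=y^{(i)}\quad(0\le i\le n).
\end{equation}
The substitution is an $E$-algebra homomorphism from $A=E[s,1/p]$ to $\overline L$, and $B=A[\alpha,x,1/q]$ is integral over $A$. By (F3), it extends to a homomorphism $\psi\colon B\to\overline L$. Take $\gamma=\psi(\alpha)$ and $\xi=\psi(x)$. Then \eqref{eq:match} holds because $q$ is a unit of $B$ and $\psi$ fixes $\uu$ and every $y^{(i)}$.

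The algorithm tries the finitely many choices of roots until \eqref{eq:match} holds. For any such choice, $\gamma$ is algebraic over $k$, the tuple $w=(\xi_1,\ldots,\xi_d)$ is algebraic over $E$, and $\xi_{d+1},\ldots,\xi_n$ are integers.

\item \textbf{The new model.}
Put $C=k(\gamma)=\Q(\beta,\gamma)$ and $M=C(w,\uu)$. By \eqref{eq:gens} and \eqref{eq:match}, $M$ contains $E$. Since $w$ has only $d$ entries, \eqref{eq:trdeg} forces them to be algebraically independent over $C(\uu)$. Since $M$ is algebraic over $E$, it is stable under $D$ by (F2). Therefore
\[
w'=F(w,u,u',\ldots),\qquad y=g(\xi,\gamma,u)=:G(w,u)
\]
for rational functions $F$ and $G$ over $C$.

By the independence of $w$, the field of this model is $M$, and its inputs and outputs are the original elements $u$ and $y$. Their ideal of relations over $C$ is $I_C$. By (F1), the new model has the same IO-equations as \eqref{eq:model}, and its field of globally IO-identifiable functions is $k$. Its parameters $(\beta,\gamma)$ are algebraic over $k$, so they are locally IO-identifiable.

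\item \textbf{Independence from the inputs.}
Fix an input $v$, and let $\partial_i=\partial/\partial v^{(i)}$ on $L$. The identity of derivations
\begin{equation}\label{eq:comm}
\partial_i=\partial_{i+1}D-D\,\partial_{i+1}\qquad(i\ge0)
\end{equation}
holds on $\alpha$, $x$, and $\uu$, and hence on $\overline L$. For $i>n$, we have $\partial_iE\subset E$ by \eqref{eq:gens}. By \eqref{eq:comm} and descending induction, $\partial_iE\subset E$ for all $i$.

Each $\partial_i$ kills $s$ and $x_j$. By (F2) with $N=E(s)$, it kills the coefficients of the minimal polynomial of $x_j$. On $A$ it commutes with the substitution $s\mapsto c$, so it also kills the specialized coefficients. These lie in $L$, and $v$ and $i$ were arbitrary, so they lie in $K(x)$. Thus $w$ is algebraic over $\Q(x,\alpha)$.

In particular, $\partial_iw=0$ for all $i$, and \eqref{eq:comm} gives $\partial_{i+1}(w')=0$. Hence the entries of $w'$ lie in $C(w,u)$, and (F4) computes $F$. This completes the algorithm and proves (a).

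\item \textbf{The global statement.}
Every reparametrization has the IO-equations of \eqref{eq:model}, whose coefficients generate $k$. So it is globally IO-identifiable exactly when $C=k$. Enumerate all triples $(F,G,w)$ with $F$ and $G$ over $k$ and $w$ in $\overline L$. For each, test the equalities \eqref{eq:new} by (F4), compute the IO-equations of $(F,G)$, and compare them with those of \eqref{eq:model}. The triples that pass are precisely the globally IO-identifiable reparametrizations. The support condition concerns finitely many Lie derivatives, as in \cite{MOS}, so it is one more finite test. This proves (b).\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
The search in (b) runs forever if there is nothing to find. The global assertion of \cite[Theorem~1]{MOS} is conditional in the same way: its proof selects a solution over $k$ of a polynomial system when there is one, and gives no test for the existence of such a solution.
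\end{remark}

\begin{remark}\label{rem:ansatz}
For reparametrizations with $d$ states, which are the ones that \cite{MOS} produces, the search can be confined to finitely many unknown coefficients. As in \cite{MOS}, let $H_0,\ldots,H_n$ be tuples of rational functions of $d$ new variables $W$ and of $\uu$, with the prescribed supports and undetermined coefficients. Look for values of these coefficients in $k$ for which
\begin{equation}\label{eq:ansatz}
H_i(W,\uu)=y^{(i)}\qquad(0\le i\le n)
\end{equation}
has a solution $W=w$ in $\overline L$ with nonzero denominators. The Lie derivatives of a reparametrization of the required kind have this property. Conversely, a solution gives $E\subset k(w,\uu)$. This extension is algebraic by \eqref{eq:trdeg}, so Step~3 applies with $C=k$ and yields a globally IO-identifiable model with Lie derivatives $H_i$. Eliminating $W$ from \eqref{eq:ansatz} leaves finitely many systems of polynomial equations and inequations in the coefficients.
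\end{remark}

\section{The construction in examples}\label{sec:examples}

\subsection{Lotka--Volterra model with input}
For the model
\[
x_1'=\alpha_1x_1-\alpha_2x_1x_2+u,\qquad x_2'=-\alpha_3x_2+\alpha_4x_1x_2,\qquad y=x_1,
\]
one has $k=\Q(\alpha_1,\alpha_3,\alpha_4)$ \cite[Section~V]{MOS}. The field $E$ contains $e=(\alpha_1y+u-y')/y=\alpha_2x_2$. With $s=(\alpha_2)$, the minimal polynomials of the states are $T-y$ and $T-e/\alpha_2$. The substitution $\alpha_2\mapsto1$ fixes $e$, since $e\in E$. It gives $w_1=x_1$ and $w_2=\alpha_2x_2$, and so
\[
w_1'=\alpha_1w_1-w_1w_2+u,\qquad w_2'=-\alpha_3w_2+\alpha_4w_1w_2,\qquad y=w_1.
\]

\subsection{A model with a surplus state}
The model
\[
x_1'=ax_1+u/x_2,\qquad x_2'=bx_2,\qquad y=x_1x_2
\]
has the IO-equation $y'=\beta y+u$, where $\beta=a+b$. Its order is smaller than the number of states. With $s=(a,x_2)$, the minimal polynomials of $b$ and $x_1$ are $T-(\beta-a)$ and $T-y/x_2$. The substitution $s\mapsto(0,1)$ gives $\gamma=(0,\beta)$ and $w=x_1x_2$, and so
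\[
w'=\beta w+u,\qquad y=w.
\]
Putting $a=0$ and $x_2=1$ in the first differential equation would give the wrong equation $w'=u$. The map $\psi$ need not commute with $D$, which is why Step~3 differentiates $w$ inside $\overline L$.

\subsection{From local to global identifiability}
The model $x_1'=ax_1$, $x_2'=bx_2$, $y=x_1+x_2$, also from \cite[Section~V]{MOS}, has $k=\Q(a+b,ab)$. Here $s$ is empty, and Steps 1--3 return the original model up to an exchange of the states. The Lie derivatives are linear forms, so in Remark~\ref{rem:ansatz} we may take
\[
H_0=W_1,\qquad H_1=W_2,\qquad H_2=-abW_1+(a+b)W_2.
\]
Then \eqref{eq:ansatz} has the solution $w=(x_1+x_2,\ ax_1+bx_2)$, which gives the globally IO-identifiable model
\[
w_1'=w_2,\qquad w_2'=-ab\,w_1+(a+b)w_2,\qquad y=w_1.
\]

\section{Conclusion and future work}

One specialization over the field $E$ gives a locally IO-identifiable reparametrization of any rational ODE model, together with a change of states that does not involve the inputs. The simplification concerns the proof. We have not compared running times with the implementation in \cite{MOS}, and the unrestricted search in part (b) is not meant for practical use. It would be useful to know how to choose $s$ and $c$ so that the degree of $C$ over $k$ is small, and for which classes of models the existence of a globally IO-identifiable reparametrization can be decided.

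\end{document}
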